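\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[paper=a4paper,top=2cm,left=2cm,right=2cm,bottom=3cm]{geometry}

\newcommand{\REAL}{\mathbb{R}}
\newcommand{\COPX}{\mathbb{C}}
\newcommand{\QUAN}{\mathbb{H}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Mean}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Est}{\mathrm{Est}}
\newcommand{\At}{\mathcal{A}}
\newcommand{\Bt}{\mathcal{B}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\Id}{\mathbf{I}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\numberwithin{equation}{section}

\title{A Rank-One Averaging Identity for\\ Gaussian Tensor Frobenius-Norm Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
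\maketitle

\begin{abstract}
The squared Frobenius norm of a real order-$d$ tensor can be estimated by contracting $d-1$ of its modes with independent real, complex, or quaternion Gaussian vectors. Chen, Sun, and Xi proved sharp bounds on the moments and the variance of this estimator, with rank-one tensors as the worst case. We derive their theorem from a pointwise identity: every normalized sample is a convex combination of random variables that have exactly the rank-one distribution, and the weights are the normalized squared entries of the tensor. The theorem then follows from one application of the convexity of $t\mapsto t^p$. The proof needs no singular value decomposition, no quaternion unitary matrices, and no estimate iterated over the modes. The same identity gives unbiasedness, extends the bound from integer powers to convex functions, and shows that only rank-one tensors attain it.

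\medskip\noindent\textbf{Key words.} tensor Frobenius norm, randomized norm estimation, quaternion Gaussian probe, rank-one tensor, convex order

\medskip\noindent\textbf{MSC (2020).} 15A69, 60E15, 65F35
\end{abstract}

\section{Introduction}\label{sec:intro}

Residuals of low-rank approximations, empirical moments, and high-order derivatives are tensors that are often cheap to contract with vectors and expensive to assemble. Contractions suffice to estimate the Frobenius norm of such a tensor. Given $\At\in\REAL^{n_1\times\cdots\times n_d}$ with $d\ge2$, one draws independent standard Gaussian probes $\xv_j\in\FF^{n_j}$, where $\FF\in\{\REAL,\COPX,\QUAN\}$, and computes the sample
\[
 Y=\left\|(\cdots(\At\times_d\xv_d)\cdots)\times_2\xv_2\right\|_2^2 .
\]
The estimator $\Est_k$ of $\|\At\|_F^2$ is the mean of $k$ independent samples.

How large can its fluctuations be? Let $\varrho(p,\FF)=\Mean|g|^{2p}$, where $g$ is a standard Gaussian scalar over $\FF$. The main theorem of Chen, Sun, and Xi \cite[Theorem~5.2 and Corollary~5.3]{CSX26} states that, for all integers $p\ge1$,
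\begin{equation}\label{intro-main}
 \Mean Y^p\le\varrho(p,\FF)^{d-1}\|\At\|_F^{2p},
 \qquad
 \Var(\Est_k)\le\frac{\varrho(2,\FF)^{d-1}-1}{k}\,\|\At\|_F^4,
\end{equation}
with equality for rank-one tensors. Here $\varrho(2,\FF)$ is $3$, $2$, or $3/2$ for $\FF=\REAL$, $\COPX$, or $\QUAN$.

For $d=2$, this is the Gaussian version of Hutchinson's trace estimator \cite{H90,AT11}. Bujanovi\'c and Kressner analyzed Kronecker products of two probes \cite{BK21}, and Meyer and Avron determined the variance for any number of real or complex factors \cite{MA26}. For real probes, the moment inequality in \eqref{intro-main} follows from the tensor Khintchine inequality of Ahle and Knudsen \cite[Lemma~2]{AK19}; see also \cite[Lemma~19]{AKK20}. Their proof is an induction on the order with Minkowski's inequality at each step, a method that goes back to Bonami \cite{Bo70}, and it is the shortest earlier argument that we know. Bujanovi\'c, Kressner, and Oli\'c obtained real moment bounds, with equality at rank one, for tensor-train probes \cite[Theorem~5]{BKO26}. Both that paper and \cite{CSX26} estimate one contraction through a singular value decomposition and then iterate the estimate.

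These proofs of the moment inequality carry a bound from one mode to the next. We instead reduce the general case to the rank-one case by an identity. The argument has three parts.
\begin{enumerate}
\item \textit{Rank-one samples.}
For a rank-one tensor of unit norm, $Y=\prod_{j=2}^d|\uv_j^T\xv_j|^2$ with unit vectors $\uv_j$. The law of this product does not change if each $\uv_j$ is allowed to depend on the probes applied before $\xv_j$. We call any such product a rank-one sample.

\item \textit{An averaging identity.}
For every tensor $\At=(a_{i_1\dots i_d})$ and every value of the probes,
\begin{equation}\label{intro-identity}
 Y=\sum_{i_1,\dots,i_d}a_{i_1\dots i_d}^2\,W_{i_1\dots i_d},
\end{equation}
where each $W_{i_1\dots i_d}$ is an explicit rank-one sample. The identity is obtained by normalizing fibers and substituting. To our knowledge it is new.

\item \textit{Sharp moments.}
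When $\|\At\|_F=1$, the right side of \eqref{intro-identity} is a convex combination with nonrandom weights. Convexity of $t\mapsto t^p$ gives \eqref{intro-main} for every real $p\ge1$.
\end{enumerate}

Section~\ref{sec:estimator} fixes the notation, Section~\ref{sec:rank-one} treats rank-one samples, and Section~\ref{sec:general} proves the identity and the main theorem. The whole proof consists of Lemmas~\ref{lem:unit} and~\ref{lem:law} and Theorems~\ref{thm:identity} and~\ref{thm:main}. Sections~\ref{sec:related} and~\ref{sec:further}, on which it does not depend, recover the other theorems of \cite{CSX26} and record some extensions. Section~\ref{sec:conclusion} compares the proof with the earlier ones.

\section{The Gaussian estimator over $\REAL$, $\COPX$, and $\QUAN$}\label{sec:estimator}

We identify $\FF$ with the Euclidean space $\REAL^\beta$, where $\beta=1$, $2$, or $4$. The main theorem uses just two properties of the multiplication in $\FF$: it is bilinear over $\REAL$, and $|ab|=|a|\,|b|$.

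A \emph{standard Gaussian scalar} is a random element $g\sim\mathsf N(\mathbf 0,\Id_\beta/\beta)$ of $\FF$, and a \emph{standard Gaussian vector} has independent entries of this kind. The variable $Z:=|g|^2$ has the law $\chi^2_\beta/\beta$, which is the Gamma law with shape $\beta/2$ and scale $2/\beta$. Hence
\begin{equation}\label{rho}
 \varrho(p,\FF):=\Mean Z^p=\left(\frac2\beta\right)^{p}\frac{\Gamma(p+\beta/2)}{\Gamma(\beta/2)},
 \qquad p>-\beta/2 .
\end{equation}
In particular, $\varrho(1,\FF)=1$ and $\varrho(2,\FF)=1+2/\beta$. For $\uv,\xv\in\FF^n$ we write $\uv^T\xv=\sum_su_sx_s$, without conjugation.

\begin{Lem}[Projection on a unit vector]\label{lem:unit}
If $\uv\in\FF^n$ is a fixed unit vector and $\xv\in\FF^n$ is a standard Gaussian vector, then $|\uv^T\xv|^2$ has the law of $Z$.
\end{Lem}
\begin{proof}
The real-linear map $q\mapsto u_sq$ multiplies all lengths by $|u_s|$, so it is $|u_s|$ times an orthogonal map of $\REAL^\beta$. Thus the terms $u_sx_s\sim\mathsf N(\mathbf 0,|u_s|^2\Id_\beta/\beta)$ are independent Gaussians whose covariances add up to $\Id_\beta/\beta$.
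\end{proof}

From now on, $\xv_2,\dots,\xv_d$ are independent standard Gaussian vectors with $\xv_j\in\FF^{n_j}$. We use the letter $a$ for the entries of $\At$ and of all its partial contractions, which are told apart by the number of indices. Thus, for $j=d,d-1,\dots,2$,
\begin{equation}\label{contraction}
 a_{i_1\dots i_{j-1}}:=\sum_{s=1}^{n_j}a_{i_1\dots i_{j-1}s}\,(\xv_j)_s,
 \qquad\text{and}\qquad
 Y=\sum_{i_1=1}^{n_1}|a_{i_1}|^2 .
\end{equation}
Each probe multiplies on the right, in agreement with the quaternion convention of \cite{CSX26}. An entry with $j$ indices is a function of $\xv_{j+1},\dots,\xv_d$ alone.

\section{Rank-one samples: exact law and variance}\label{sec:rank-one}

Let $\At=\lambda\,\vv_1\circ\cdots\circ\vv_d$ with real unit vectors $\vv_j$. By bilinearity, $a_{i_1}=\lambda(\vv_1)_{i_1}(\vv_d^T\xv_d)\cdots(\vv_2^T\xv_2)$, and so
\begin{equation}\label{rank-one}
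 Y=\|\At\|_F^2\prod_{j=2}^d|\vv_j^T\xv_j|^2 .
\end{equation}
We need products of the same form in which the unit vectors may be random.

\begin{Def}[Rank-one sample]\label{def:sample}
A rank-one sample is a product $W=\prod_{j=2}^d|\uv_j^T\xv_j|^2$ in which each $\uv_j\in\FF^{n_j}$ is a unit vector and a Borel function of $\xv_{j+1},\dots,\xv_d$. In particular, $\uv_d$ is constant.
\end{Def}

\begin{Lem}[Law of a rank-one sample]\label{lem:law}
Every rank-one sample $W$ has the law of the product $P$ of $d-1$ independent copies of $Z$. In particular, $\Mean W^p=\varrho(p,\FF)^{d-1}$ for $p>-\beta/2$.
\end{Lem}
\begin{proof}
Conditioning on $\xv_{j+1},\dots,\xv_d$ fixes $\uv_j$ and all factors of index greater than $j$. By Lemma~\ref{lem:unit}, the conditional law of the factor $|\uv_j^T\xv_j|^2$ is always that of $Z$. So each factor has the law of $Z$ and is independent of the family of factors of greater index.
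\end{proof}

Applied to \eqref{rank-one}, the lemma gives the exact rank-one law of \cite[Theorem~3.3]{CSX26} and the relative variance $\Var(P)=(1+2/\beta)^{d-1}-1$. The conditioning in its proof is a classical device, used for instance for products of Gaussian matrices \cite{CN84}.

\subsection{Equal budgets and orthogonal CP tensors}\label{sec:related}

Two further theorems of \cite{CSX26} follow quickly from this law. First, a probe over $\FF$ uses $\beta$ real Gaussian vectors. At a fixed budget of such vectors, the rank-one variance is therefore proportional to
\[
 \beta\left[(1+2/\beta)^{d-1}-1\right]=\sum_{m=1}^{d-1}\binom{d-1}{m}2^m\beta^{1-m}.
\]
This is constant in $\beta$ for $d=2$ and strictly decreasing for $d\ge3$. Comparing $\beta=1$ with $\beta=4$ gives \cite[Theorem~3.4]{CSX26}.

Second, let $\At=\sum_r\lambda_r\vv_{1r}\circ\cdots\circ\vv_{dr}$ have real orthonormal factors in each mode. Real orthogonal matrices preserve the norm in mode $1$ and the laws of the probes, so we may assume that $\vv_{jr}$ is the coordinate vector $\ev_r$. Then $Y=\sum_r\lambda_r^2\prod_{j=2}^d|(\xv_j)_r|^2$. The products involve disjoint sets of probe entries, so they are independent copies of $P$, and $\Var(Y)=\Var(P)\sum_r\lambda_r^4$. This is the effective-rank formula of \cite[Theorem~4.3]{CSX26}, by essentially the argument given there.

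\section{General tensors: the averaging identity and sharp moments}\label{sec:general}

We now drop all assumptions on the structure of $\At$. The next statement is purely algebraic.

\begin{Thm}[Averaging identity]\label{thm:identity}
For every $\At\in\REAL^{n_1\times\cdots\times n_d}$ there are rank-one samples $W_i$, indexed by $i=(i_1,\dots,i_d)$, such that for all values of the probes
\begin{equation}\label{identity}
 Y=\sum_i a_i^2\,W_i .
\end{equation}
\end{Thm}
\begin{proof}
For $2\le j\le d$ and $\alpha=(i_1,\dots,i_{j-1})$, write the fiber $(a_{\alpha s})_{s=1}^{n_j}$ as its length times a unit vector $\uv_\alpha$, with $\uv_\alpha=\ev_1$ if the fiber is zero. Put $Z_\alpha:=|\uv_\alpha^T\xv_j|^2$. Then \eqref{contraction} gives
\begin{equation}\label{fiber}
 |a_\alpha|^2=Z_\alpha\sum_{s}|a_{\alpha s}|^2 .
\end{equation}
Substituting \eqref{fiber} repeatedly, we obtain
\[
 Y=\sum_{i_1}|a_{i_1}|^2
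  =\sum_{i_1,i_2}Z_{i_1}|a_{i_1i_2}|^2
  =\cdots
  =\sum_{i_1,\dots,i_d}
   \underbrace{Z_{i_1}Z_{i_1i_2}\cdots Z_{i_1\dots i_{d-1}}}_{=:\,W_i}\,a_{i_1\dots i_d}^2 .
\]
The vector $\uv_{i_1\dots i_{j-1}}$ is formed from entries with $j$ indices, so it is a Borel function of $\xv_{j+1},\dots,\xv_d$. Hence $W_i$ is a rank-one sample.
\end{proof}

\begin{Thm}[Sharp moments and variance]\label{thm:main}
Let $\At\in\REAL^{n_1\times\cdots\times n_d}$ and $\FF\in\{\REAL,\COPX,\QUAN\}$. Then $\Mean Y=\|\At\|_F^2$, and for every real $p\ge1$ and every integer $k\ge1$,
\begin{equation}\label{main}
 \Mean Y^p\le\varrho(p,\FF)^{d-1}\|\At\|_F^{2p},
 \qquad
 \Var(\Est_k)\le\frac{\varrho(2,\FF)^{d-1}-1}{k}\,\|\At\|_F^4 .
\end{equation}
Both bounds are equalities for every rank-one tensor. The largest relative variance of one sample is therefore $3^{d-1}-1$ over $\REAL$, $2^{d-1}-1$ over $\COPX$, and $(3/2)^{d-1}-1$ over $\QUAN$.
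\end{Thm}
\begin{proof}
The case $\At=0$ is trivial, so we may rescale to $\sum_ia_i^2=1$. By \eqref{identity}, the convexity of $t\mapsto t^p$, and Lemma~\ref{lem:law},
\begin{equation}\label{jensen}
 \Mean Y^p=\Mean\Bigl(\sum_ia_i^2W_i\Bigr)^p\le\sum_ia_i^2\,\Mean W_i^p=\varrho(p,\FF)^{d-1}.
\end{equation}
For $p=1$ this is an equality, so $\Mean Y=1$. The case $p=2$ then bounds $\Var(\Est_k)=(\Mean Y^2-1)/k$. If $\At$ has rank one, then $Y$ is itself a rank-one sample by \eqref{rank-one}, and Lemma~\ref{lem:law} gives equality.
\end{proof}

This completes the proof of \eqref{intro-main}. The $W_i$ are products of weights along the paths of a tree, as in a multiplicative cascade \cite{KP76}. Here the weights on different branches are in general dependent, but \eqref{jensen} involves only one path at a time.

A small example shows why Definition~\ref{def:sample} allows random unit vectors. Take $\FF=\REAL$, and let $\At\in\REAL^{1\times2\times2}$ have $a_{111}=a_{122}=1$ as its only nonzero entries. For $\xv_3\ne\mathbf0$, the identity reads
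\[
 Y=(\xv_3^T\xv_2)^2
  =\frac{(\xv_3^T\xv_2)^2}{\|\xv_3\|_2^2}\,(\xv_3)_1^2
  +\frac{(\xv_3^T\xv_2)^2}{\|\xv_3\|_2^2}\,(\xv_3)_2^2 .
\]
No such decomposition exists with constant unit vectors. Indeed, $Y$ vanishes on all pairs $\xv_2\perp\xv_3$, whereas no product $(\uv_2^T\xv_2)^2(\uv_3^T\xv_3)^2$ with constant unit vectors does.

\subsection{Further consequences}\label{sec:further}

The line \eqref{jensen} proves more than \eqref{intro-main}, and its equality case is easy to read off.

\begin{Cor}[Convex functions and extremal tensors]\label{cor:convex}
Let $\At\ne0$.
\begin{enumerate}
\item For every convex $\varphi:[0,\infty)\to[0,\infty]$, we have $\Mean\varphi(Y/\|\At\|_F^2)\le\Mean\varphi(P)$. In particular, the moment bound in \eqref{main} also holds for $-\beta/2<p<0$.
\item If the moment bound in \eqref{main} is an equality for some $p>1$, then $\At$ has rank one.
\end{enumerate}
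\end{Cor}
\begin{proof}
For the first claim, replace $t^p$ by $\varphi(t)$ in \eqref{jensen}.

For the second, strict convexity forces $W_i=W_{i'}$ almost surely whenever $a_i$ and $a_{i'}$ are nonzero. Let $\alpha$ and $\alpha'$ consist of the first $d-1$ indices of $i$ and $i'$, so that $\uv_\alpha$ and $\uv_{\alpha'}$ are constant real unit vectors. Integrating out $\xv_2,\dots,\xv_{d-1}$ in this order gives $|\uv_\alpha^T\xv_d|^2=|\uv_{\alpha'}^T\xv_d|^2$ almost surely, and hence for all $\xv_d$ by continuity. The choice $\xv_d=\uv_\alpha$ shows that $\uv_{\alpha'}=\pm\uv_\alpha$. Thus all nonzero mode-$d$ fibers are parallel, that is, $\At=\Bt\circ\uv_\alpha$ with $\Bt$ real. This settles the case $d=2$. If $d\ge3$, then $Y$ is the product of $|\uv_\alpha^T\xv_d|^2$ and an independent sample for $\Bt$. So equality holds for $\Bt$ as well, and the claim follows by induction on $d$.
\end{proof}

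The confidence bounds of \cite[Corollary~5.4 and Theorem~5.5]{CSX26} follow by the standard argument used there. Let $\At\ne0$ and $V\ge\Var(Y)/\|\At\|_F^4$; by Theorem~\ref{thm:main}, the value $V=\varrho(2,\FF)^{d-1}-1$ is always admissible. By Chebyshev's inequality, the relative error of $\Est_k$ exceeds $\varepsilon$ with probability at most $V/(k\varepsilon^2)$, which is at most $1/4$ when $k\ge4V/\varepsilon^2$. For odd $t$, the median of $t$ independent such estimates fails only if more than $t/2$ of them fail. By Hoeffding's inequality \cite{Ho63}, a sum of $t$ independent indicators exceeds its mean by $s$ or more with probability at most $e^{-2s^2/t}$. Taking $s=t/4$ bounds the failure probability of the median by $e^{-t/8}$.

Finally, the proofs of Theorems~\ref{thm:identity} and~\ref{thm:main} do not use associativity, provided that the product preceding \eqref{rank-one} is bracketed from the left. They therefore also apply to octonion probes, for which $\beta=8$ and the largest relative variance is $(5/4)^{d-1}-1$.

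\section{Conclusion}\label{sec:conclusion}

Rank-one tensors are the worst case for Gaussian Frobenius-norm estimation because every normalized sample is an average of rank-one samples. In \cite{CSX26}, the passage from rank one to general tensors uses a singular value decomposition of the mode-$1$ unfolding, a matrix moment lemma based on a second singular value decomposition over $\FF$ and on unitary invariance, an iteration of that lemma over the modes, and a separate proof of unbiasedness. The substitution \eqref{fiber} and the line \eqref{jensen} replace all of these steps.

The closest earlier argument is the induction of \cite{AK19,AKK20}. It also splits a contraction into fibers and avoids matrix factorizations, and with Lemma~\ref{lem:unit} it could be adapted to quaternion probes. That induction is already short, so the gain over it lies in the structure of the proof more than in its length. It needs an induction hypothesis and an $L^p$ estimate at each step, and it leaves the mean and the rank-one moments to separate computations. In the present proof, the only probabilistic computation is the rank-one law, which sharpness requires in any case, and the only inequality is one use of convexity with nonrandom weights.

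\end{document}
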